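\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\down}{\operatorname{down}}

\title{Triangle Chains Are the Only Obstruction to Polynomial\\
Dantzig Strategy Iteration on Minor-Closed Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\lambda$ be the length of the longest chain of triangles that an $N$-vertex graph $G$ contains as a minor. Some deterministic two-player discounted game on $G$ forces Dantzig's rule to make at least $2^{\lfloor\lambda/2\rfloor+1}-2$ switches. Conversely, in every game on $G$, every improvement rule that avoids dominated parallel actions stops within $N^{O(\lambda^2+1)}$ iterations. Hence, on a minor-closed class of graphs, either all these rules take polynomially many iterations, independently of rewards and discount, or Dantzig takes $2^{\Omega(N)}$. The second case already occurs on cactus graphs of pathwidth two and maximum degree three. The square in the upper bound cannot be removed: on another family of graphs, Dantzig makes $2^{\Omega(\lambda^2)}$ switches.
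\end{abstract}

\section{Introduction}

For deterministic discounted Markov decision processes (MDPs), Dantzig's rule is strongly polynomial on every graph~\cite{PY,HKZ}. Against an opponent who best responds after each switch, it can be exponential, as Mei~\cite{Mei} and Qiao and Yao~\cite{QY} showed independently. Their binary counters use the same graph up to subdivisions and end effects: two rows of states, with all four connections between consecutive columns. How special is that graph? Which graphs carry a game on which Dantzig is slow?

One reason for fast convergence has nothing to do with the pivot rule. The value of a state is determined by the path and cycle that play follows from it, and values never decrease. A graph with few simple paths therefore admits no long run. The one-player theorem suggests that Dantzig should remain fast well beyond this trivial case, perhaps on outerplanar or series-parallel graphs. This paper shows that it does not. Among minor-closed classes, Dantzig is polynomial only when counting paths already proves it.

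The boundary is the \emph{triangle chain} $\Delta_t$. It consists of $t$ disjoint triangles joined in a row by $t-1$ pairwise disjoint edges (Figure~\ref{fig:chain}). There is no room in $\Delta_t$ for two rows of states. The hard game instead places one counter on each half of the chain. The two counters overtake each other in turn, and each overtaking erases the low bits of the counter left behind.

\subsection{Main contributions}

\textbf{Two-sided bounds for every graph.} Let $\lambda$ be the largest $t$ for which $\Delta_t$ is a minor of $G$. Theorem~\ref{thm:main} places the worst-case number of Dantzig switches on $G$ between $2^{\lfloor\lambda/2\rfloor+1}-2$ and $N^{(8\lambda+3)^2}$. The lower bound adds no states or edges to $G$. The upper bound also covers Howard's rule and modified simplex.

\textbf{A dichotomy.} On a minor-closed class that omits some triangle chain, Dantzig is strongly polynomial. On every other minor-closed class it needs $2^{\Omega(N)}$ switches (Corollary~\ref{cor:dichotomy}). On an arbitrary class, Dantzig is quasipolynomial exactly when $\lambda$ is polylogarithmic (Corollary~\ref{cor:quasi}).

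\textbf{A quadratic exponent.} The upper bound rests on a graph-theoretic estimate: $G$ has $N^{O(\lambda^2+1)}$ simple paths (Proposition~\ref{prop:paths}). Theorem~\ref{thm:sharp} shows that the square is needed, and that Dantzig itself attains it. The gap between the two exponents in Theorem~\ref{thm:main} thus reflects real differences between graphs.

\subsection{Related work}

The counters of~\cite{Mei,QY} have $K_4$ minors, so they leave series-parallel and outerplanar graphs open. Known positive results for Dantzig restrict the directions of actions or the ownership of states. They cover games without mixed cycles~\cite{MSY} and several classes with condensation graphs of small height~\cite{QY}. Here directions, ownership, rewards, and discount are all unrestricted. Canavoi, Gr\"adel, and Rabinovich~\cite{CGR} bound width parameters of Friedmann's counterexamples for other rules~\cite{Friedmann}. That work measures particular hard instances and does not classify the graphs that carry them.

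The return gate and its clipping identity are taken from Qiao and Yao~\cite[Section~4]{QY}, including the use of gates on only some actions of a two-player game. The same gadget appears in~\cite{Mei}, and it has a stochastic predecessor in~\cite{DM}. Qiao and Yao space the gate parameters widely, so that Dantzig follows a fixed Bland order. Section~\ref{sec:gates} makes them almost equal, so that the order depends on the current values. This dependence keeps the two counters in step.

Goenka et al.~\cite{Goenka} bound policy iteration on deterministic MDPs by counting paths that end in cycles, and Lemma~\ref{lem:lasso} is a two-player form of that idea. Ding~\cite{Ding} proves that a minor-closed class of multigraphs has polynomially many paths if and only if it omits some path with doubled edges. Together with Lemma~\ref{lem:lasso}, his theorem already yields the polynomial half of the dichotomy, though without the exponent stated here. I know of no earlier path bound whose exponent is polynomial in $\lambda$. The proof below adapts Pajor's proof of the Sauer--Shelah lemma~\cite{Pajor} and the familiar division of intervals into disjoint, nested, and crossing families, used for example in~\cite{HJW}.

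\section{Game model and chain number}\label{sec:model}

\subsection{Games and improvement rules}

A game has $N$ states, each owned by Max or Min, and a rational discount $\gamma\in(0,1)$. Each state has finitely many actions, and at least one. An action $a:u\to w$ pays a rational reward $c(a)$ to Max, and a play $a_0,a_1,\ldots$ is worth $\sum_j\gamma^jc(a_j)$. For a stationary Max strategy $\sigma$, write $W^\sigma$ for the value against a best response. It is the unique fixed point of the monotone contraction $\mathcal T_\sigma$ that evaluates $c(a)+\gamma W(w)$ at the selected action of each Max state and minimizes this expression at each Min state. A stationary response attains $W^\sigma$ at all states.

The \emph{advantage} of a Max action $a:u\to w$ is $c(a)+\gamma W^\sigma(w)-W^\sigma(u)$. Suppose $\sigma'$ arises by switching a nonempty set of states to actions of positive advantage. Then $\mathcal T_{\sigma'}W^\sigma\ge W^\sigma$, strictly at those states, and iterating gives
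\begin{equation}\label{eq:monotone}
W^{\sigma'}\ge W^\sigma,\qquad W^{\sigma'}\ne W^\sigma.
\end{equation}
A sequence of such iterations is an \emph{admissible run} if it never switches to an action when another action with the same source and successor pays more. In a game without parallel actions, every improving run is admissible.

Dantzig's rule switches one state, to an action of largest positive advantage. Howard's rule switches every improvable state to an action of largest advantage there. Modified simplex~\cite{JWY} makes a single switch that maximizes $\sum_xW^{\sigma'}(x)$. The first two rules are clearly admissible. So is the third, by~\eqref{eq:monotone}, because a better-paying parallel action would have positive advantage after the switch.

\subsection{Graph parameters}

Graphs are finite, simple, and undirected, and paths do not repeat vertices. A game is \emph{on} $G$ if its states are the vertices of $G$ and each action is a self-loop or follows an edge of $G$. Edges may remain unused. Let $H(G)$ be the maximum length of an admissible run in a game on $G$. Let $D(G)$ be the largest $T$ such that, for some game on $G$ and some initial strategy, Dantzig makes at least $T$ switches however ties are broken. Thus $D(G)\le H(G)$.

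\begin{definition}
A \emph{chain of length $t$} in $G$ is a path $Q$ together with $t$ vertex-disjoint cycles, each of which intersects $Q$ in a subpath with at least one edge. The \emph{chain number} $\lambda(G)$ is the maximum length of a chain.
\end{definition}

A chain of length $t$ exists exactly when $G$ contains a subdivision of $\Delta_t$. Since $\Delta_t$ has maximum degree at most three, this is equivalent to containing $\Delta_t$ as a minor.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[font=\small,x=1.6cm,
 st/.style={circle,draw,minimum size=8mm,inner sep=1pt},
 gt/.style={rectangle,draw,minimum size=5mm}]
\foreach \i/\lab in {0/w_1,1/u_1,2/w_0,3/u_0,4/u_0,5/w_0,6/u_1,7/w_1}
  \node[st] (v\i) at (\i,0) {$\lab$};
\draw (v0)--(v1)--(v2)--(v3)--(v4)--(v5)--(v6)--(v7);
\foreach \i/\j in {0/1,2/3,4/5,6/7}{
  \node[gt] (g\i) at (\i+0.5,1.1) {};
  \draw (v\i)--(g\i)--(v\j);}
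\node at (1.5,-0.8) {side $0$};
\node at (5.5,-0.8) {side $1$};
\end{tikzpicture}
\caption{The chain $\Delta_4$, labeled as two counters of two bits each. Circles belong to Max and squares are Min's return gates. The two end circles are sinks.}\label{fig:chain}
\end{figure}

\section{Switch bounds from the chain number}\label{sec:results}

\begin{theorem}[Two-sided bounds for every graph]\label{thm:main}
Every graph $G$ with $N$ vertices and chain number $\lambda$ satisfies
\[
2^{\lfloor\lambda/2\rfloor+1}-2\le D(G)\le H(G)\le N^{(8\lambda+3)^2}.
\]
For $G=\Delta_{2k}$, the game that gives the lower bound has $6k$ states, at most three actions per state, and an encoding of $O(k^2)$ bits.
\end{theorem}

\begin{theorem}[Sharpness of the bounds]\label{thm:sharp}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The graph $\Delta_t$ has $\lambda=t$ and $H(\Delta_t)=O(t^42^t)$.
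\item For all $k\ge1$ and $b\ge2$, some graph has $N=2k(b+1)$, $\lambda=2k$, and $D\ge2b^k-2$.
\item For every $r\ge1$, some graph has $N=10r^2+2$, $\lambda\le9r+2$, and $D\ge2^{r^2+1}-2$.
\end{enumerate}
\end{theorem}

By (i), the exponent of the lower bound has the right order. By (ii), the degree of the polynomial must grow with $\lambda$. By (iii), no upper bound of the form $N^{O(\lambda^{2-\delta}+1)}$ with $\delta>0$ holds, even for Dantzig. Section~\ref{sec:lower} proves the lower bound and (ii), Section~\ref{sec:folded} proves (iii), and Section~\ref{sec:upper} proves the upper bound and (i).

\begin{corollary}[Dichotomy for minor-closed classes]\label{cor:dichotomy}
Let $\mathcal G$ be a minor-closed class of graphs.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $\Delta_t\notin\mathcal G$ for some $t$, then every admissible run in an $N$-state game on a graph in $\mathcal G$ has at most $N^{64t^2}$ iterations, and Dantzig is strongly polynomial on these games.
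\item Otherwise, for every $N\ge6$, some graph in $\mathcal G$ with at most $N$ vertices has $D\ge2^{\lfloor N/6\rfloor+1}-2$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), every graph in $\mathcal G$ has $\lambda<t$, so Theorem~\ref{thm:main} bounds the number of iterations. Each Dantzig iteration solves one deterministic MDP, which takes strongly polynomial time~\cite{PY}, and scans the actions. In case (b), take $\Delta_{2\lfloor N/6\rfloor}$.
\end{proof}

Case (b) includes cactus graphs, outerplanar graphs, and graphs of pathwidth two. Without any closure assumption, Theorem~\ref{thm:main} immediately gives the following.

\begin{corollary}[Arbitrary classes]\label{cor:quasi}
On any class of graphs, $D$ is quasipolynomial in $N$ if and only if $H$ is, and this happens if and only if $\lambda$ is polylogarithmic in $N$.
\end{corollary}

\section{Two competing counters via return gates}\label{sec:lower}

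The counters are first analyzed without discounting, under a rule that serves the worst-off state first. Return gates then make Dantzig follow that rule.

\subsection{Toll games and the poorest-first rule}

A \emph{toll game} has Max states, Min states, and sinks. Each action $a$ and each sink $s$ has a nonnegative integer toll, $\ell(a)$ or $\ell(s)$, which Max pays. Play ends at a sink. Some $m\ge1$ of the Max actions are \emph{slow} and carry distinct ranks $1,\ldots,m$. The other Max actions are \emph{fast}.

A Max strategy $\sigma$ is \emph{proper} if its actions together with all Min actions form an acyclic graph. The \emph{loss} $L^\sigma(x)$ is then the largest total toll of a path from $x$ to a sink in that graph, including the toll of the sink. The \emph{price} of a Max action $a:u\to w$ is $\ell(a)+L^\sigma(w)$. The action \emph{improves} if its price is below $L^\sigma(u)$, and is \emph{overpriced} if its price is above $L^\sigma(u)$. A selected action has price exactly $L^\sigma(u)$.

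\begin{lemma}[Comparison of losses]\label{lem:compare}
Let $\sigma$ be proper.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Switching a state $u$ to an improving action gives a proper strategy $\sigma'$ with $L^{\sigma'}\le L^\sigma$ and $L^{\sigma'}(u)<L^\sigma(u)$.
\item If $\nu$ is proper and no action of $\nu$ improves at $\sigma$, then $L^\sigma\le L^\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each action $e:x\to y$ in the graph of $\sigma'$ satisfies $L^\sigma(x)\ge\ell(e)+L^\sigma(y)$, strictly for the new action. Tolls are nonnegative, so the new action lies on no cycle. Summing the inequalities along paths proves (i). Part (ii) follows by induction from the sinks in the acyclic graph of $\nu$.
\end{proof}

A \emph{poorest-first run} starts at a proper strategy and continues while some action improves. If a fast action improves, it switches to any such action. Otherwise it switches to the improving slow action whose source has the largest loss, breaking ties by smallest rank.

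\subsection{From poorest-first to Dantzig}\label{sec:gates}

Consider a toll game with $n$ states, including sinks, and tolls at most $R$, where $R\ge1$ is an integer. Put
\[
B=nR,\qquad h=32mnB,\qquad \gamma=1-1/h,\qquad K_a=5nB+1-\rank(a)/m .
\]
Its \emph{gated game} has discount $\gamma$. Fast actions and Min actions have reward $-\ell(a)$, and each sink $s$ has a forced self-loop with reward $-(1-\gamma)\ell(s)$. A slow action $a:u\to w$ now leads with reward zero to a new Min state $g_a$. There Min may go forward to $w$ for reward $-\ell(a)/\gamma$ or return to $u$ for reward $(1-\gamma^2)K_a/\gamma$. In the underlying undirected graph, this gate only subdivides $a$.

\begin{proposition}[Transfer of poorest-first runs]\label{prop:transfer}
From a proper strategy, every Dantzig run in the gated game begins with a complete poorest-first run of the toll game.
\end{proposition}
\begin{proof}
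Fix a proper strategy $\sigma$ and write $L=L^\sigma$. Let $V$ be its value when all returns are deleted. Each play then reaches a sink within $2n$ transitions and pays tolls of total size at most $B$. Each toll is multiplied by a factor between $1-2n/h$ and $1$. With $\eta=2nB/h=1/(16m)$, every original state therefore satisfies
\begin{equation}\label{eq:approx}
-B\le V(x)\le0,\qquad 0\le V(x)+L(x)\le\eta .
\end{equation}
For a Max action $a:u\to w$, put $A(a)=-\ell(a)+\gamma^eV(w)-V(u)$, where $e=1$ if $a$ is fast and $e=2$ if it is slow. For slow $a$, put $C(a)=(1-\gamma^2)(K_a-V(u))>0$.

Restore the returns, keep $V$ on the original states, and give $g_a$ the value
\[
\bigl(V(u)+\min\{A(a),C(a)\}\bigr)/\gamma .
\]
This satisfies the Bellman equation at $g_a$. It also satisfies the equation at $u$, because a selected action has $A(a)=0$. The resulting vector is thus $W^\sigma$. A fast action has advantage $A(a)$, and a slow action has advantage $\min\{A(a),C(a)\}$, which is the clipping identity of~\cite{QY}.

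By~\eqref{eq:approx} and $(1-\gamma^2)B\le\eta$, the difference $A(a)-\bigl(L(u)-\ell(a)-L(w)\bigr)$ lies in $[-\eta,2\eta]$. Losses are integers, so $A(a)>1/2$ if $a$ improves and $A(a)\le2\eta$ otherwise. Moreover, $1/h<1-\gamma^2<2/h$ and $5nB\le K_a-V(u)\le7nB$ give
\[
2\eta<C(a)<1/2 .
\]
Dantzig therefore prefers improving fast actions to improving slow actions, and these to all others. Among improving slow actions it maximizes
\[
K_a-V(u)=5nB+1+\bigl(L(u)-\rank(a)/m\bigr)-\bigl(V(u)+L(u)\bigr).
\]
The first bracket orders the slow actions as poorest-first does, with gaps of at least $1/m$. The second varies by at most $\eta<1/m$. So while an action improves, Dantzig makes a poorest-first step, and the new strategy is proper by Lemma~\ref{lem:compare}.
\end{proof}

\subsection{The effect of one slow switch}

The next lemma avoids tracking the order of the fast switches. A proper strategy is \emph{settled} if no fast action improves. Two proper strategies are \emph{equivalent} if they have the same losses and select the same slow actions.

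\begin{lemma}[Passage between settled strategies]\label{lem:step}
Let $\nu,\nu'$ be settled, with losses $L,L'$ and sets $S,S'$ of selected slow actions. Suppose poorest-first chooses $a$ at $\nu$, and that
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $a\in S'\subseteq S\cup\{a\}$, and $L'(w)=L(w)$ for the successor $w$ of each action in $S'$;
\item no action in $S\setminus S'$ improves at $\nu'$;
\item a proper strategy with losses $L'$ whose slow actions lie in $S\cup\{a\}$ selects no action in $S\setminus S'$.
\end{enumerate}
Then every poorest-first run from a strategy equivalent to $\nu$ switches to $a$ and, after zero or more fast switches, reaches a strategy equivalent to $\nu'$.
\end{lemma}
\begin{proof}
The choice of $a$ depends only on $L$. After that switch, each action $e:u\to w$ in $S'$ is selected, and the loss of $u$ is at most $\ell(e)+L(w)=L'(u)$. Finitely many fast switches lead to a settled strategy $\sigma'$. The strategies on the way use only fast actions and actions in $S\cup\{a\}$, none of which improves at $\nu'$. By Lemma~\ref{lem:compare}(ii), their losses are at least $L'$. Hence $u$ is never switched, since that would push its loss below $L'(u)$.

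So $\sigma'$ selects all of $S'$, and no action of $\nu'$ improves at $\sigma'$. Lemma~\ref{lem:compare}(ii) gives $L^{\sigma'}\le L'$, hence equality. By (c), the slow actions of $\sigma'$ are exactly $S'$.
\end{proof}

Conditions (b) and (c) both hold if every action in $S\setminus S'$ is overpriced at $\nu'$.

\subsection{The counting schedule}\label{sec:schedule}

Both constructions have two sides $\varepsilon\in\{0,1\}$, a base $b\ge2$, a number of digits $k$, and an integer scale $\theta$. The sink of side $\varepsilon$ has toll $\varepsilon\theta$. When that side displays the number $x=\sum_{i<k}x_ib^i$, put
\[
O_i=\varepsilon\theta+2\theta\sum_{i\le l<k}x_lb^l,\qquad 0\le i\le k .
\]
The \emph{stages} are $t=2b^k-1,2b^k-2,\ldots,2$. At stage $t$, side $t\bmod2$ is the \emph{trailer} and displays $\lfloor t/2\rfloor$. The other side is the \emph{leader} and displays $\lfloor(t-1)/2\rfloor$. Let $j=j(t)$ be the position of the trailer's lowest nonzero digit. Then
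\begin{equation}\label{eq:stage}
\begin{aligned}
&\text{on the leader,} && O_i\le O_0=\theta(t-1);\\
&\text{on the trailer,} && O_i=\theta t\ \text{ for } i\le j,\qquad O_i\le\theta(t-2)\ \text{ for } i>j.
\end{aligned}
\end{equation}
From stage $t$ to stage $t-1$, the sides exchange roles. The old leader keeps its number. On the old trailer, digit $j$ drops by one, the lower digits become $b-1$, and $O_{j+1},\ldots,O_k$ do not change.

\subsection{Two counters on a path}\label{sec:line}

Take a path of $\theta$ states, called the \emph{spine}. Its ends are the sinks, and Max owns its other states. A central edge divides it into two sides. Each side contains distinct states
\[
u_0,w_0,u_1,w_1,\ldots,u_{k-1},w_{k-1}
\]
in this order from the center, possibly with other states before and between them, and $w_{k-1}$ is its sink.

Each nonsink spine state has two fast actions. The \emph{inward} action has toll $1$ and moves one step toward the opposite sink. The \emph{outward} action moves one step toward the sink of its own side. It has toll $2\theta(b-1)b^i$ at $u_i$ and toll zero elsewhere. For $d=0,\ldots,b-2$, there is also a slow action $u_i\to w_i$ with toll $2\theta db^i$. It may reach $w_i$ through a private path of states with one toll-free fast action each. Such states always have the loss of $w_i$ and are ignored below.

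Call this slow action the \emph{digit-$d$ action} of $u_i$, and call the outward action of $u_i$ its digit-$(b-1)$ action. At each $u_i$, slow actions with larger digits get smaller ranks.

Define $\nu_t$ as follows. On the trailer, the spine states from the center through $u_j$ move inward. On both sides, all other states move outward, with $u_i$ using the action of its displayed digit.

\begin{lemma}[Switch count on a path]\label{lem:line}
Every poorest-first run from $\nu_{2b^k-1}$ makes at least $2b^k-2$ slow switches.
\end{lemma}
\begin{proof}
\emph{Losses.} The strategy $\nu_t$ is proper. A state that moves outward has loss $O_i$, where $u_i$ is the first $u$-state at or beyond it and $i=k$ if there is none. A state that moves inward has loss $\theta(t-1)$ plus its distance along the spine to the leader's side. These latter losses increase strictly outward and lie strictly between $\theta(t-1)$ and $\theta t$. By~\eqref{eq:stage}, they exceed the losses of all other spine states.

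\emph{Prices.} At a state that moves outward, the inward action leads to a state of no smaller loss. If the state is $u_i$, its fast outward action has the highest price among its digit actions. No fast action improves at such a state.

At a state before $u_j$ on the trailer, every outward or slow action leads to a state of larger loss and is overpriced. If the trailer displays $x$, the digit-$d$ action of $u_j$ has price $\theta t-2\theta(x_j-d)b^j$. It improves if $d<x_j$ and is overpriced otherwise.

Hence $\nu_t$ is settled. Every other source of an improving slow action moves outward, and so has smaller loss than $u_j$. Poorest-first therefore chooses the digit-$(x_j-1)$ action $a$ of $u_j$.

\emph{The next stage.} For $t\ge3$, apply Lemma~\ref{lem:step} to $\nu_t$ and $\nu_{t-1}$. On the new leader, the digits below $j$ equal $b-1$ and use fast actions. Digit $j$ uses $a$, and the higher digits keep their actions. The new trailer keeps the actions of its digits above $j(t-1)$. For each slow action of $\nu_{t-1}$, the successor $w_i$ has the same loss $O_{i+1}$ at both stages. This proves (a).

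Each discarded slow action belongs to a state $u_i$ of the new trailer with $i\le j(t-1)$, and is the action of its displayed digit. It is overpriced at $\nu_{t-1}$ by the price computation. This proves (b) and (c). The run thus makes a slow switch at each of the $2b^k-2$ stages.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Assume $k=\lfloor\lambda/2\rfloor\ge1$, and take a chain of length $2k$ with path $Q$. Each cycle consists of a subpath of $Q$ and a second arc with the same ends. If the second arc is a single edge, reroute $Q$ through it. Every second arc now has an internal vertex. Trim $Q$ so that it begins on the first cycle and ends on the last.

Use $Q$ as the spine, with $b=2$ and a central edge between the $k$th and $(k+1)$st cycles. The ends of the second arcs are the states $u_i,w_i$. On each second arc, the neighbor of $u_i$ is the gate, and the remaining internal vertices form the private path. Give every unused vertex of $G$ a single self-loop. The gated game is then a game on $G$, and Lemma~\ref{lem:line} and Proposition~\ref{prop:transfer} give $D(G)\ge2^{k+1}-2$.

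For $\Delta_{2k}$, the spine has $\theta=4k$ states, there are $2k$ gates, and one may take $R=\theta2^k$. The discount and each of the $O(k)$ rewards have $O(k)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Use base $b$ and a spine consisting only of the $4k$ states $u_i,w_i$. The gated game has $2k(b-1)$ gates and forces $2b^k-2$ switches. Its graph contains $\Delta_{2k}$, and every cycle passes through one of the $2k$ states $u_i$, so $\lambda=2k$.
\end{proof}

\begin{remark}
In these games Min owns only the gates. Deleting the returns leaves a deterministic MDP on the same graph, in which each poorest-first switch still has advantage $A(a)>1/2$. The dichotomy therefore also holds for the longest admissible run in deterministic MDPs. In one-player games Dantzig avoids these long runs~\cite{PY}.
\end{remark}

\section{A quadratic exponent via folded counters}\label{sec:folded}

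On a path, each bit uses one cycle of a chain. The next construction packs $r$ bits into a block of width two. Play enters the block along one strand, turns at the far end, and comes back along the other. A chain that passes through such a block can collect only one cycle there, so $r$ blocks hold $r^2$ bits with chain number $O(r)$.

\subsection{The toll game}

Use the schedule of Section~\ref{sec:schedule} with $b=2$, $k=r^2$, and $\theta=r+1$. Divide the levels $0,\ldots,k-1$ into $r$ blocks of $r$ consecutive levels. Level $i$ lies in block $\beta(i)=\lfloor i/r\rfloor+1$, whose first level is $i^-=r\lfloor i/r\rfloor$.

Each side has a sink $s$ and, at each level, three Max states $p_i,\alpha_i,\xi_i$ and a Min state $q_i$. Its \emph{output} is $q_{r-1}$. Put
\[
\up(i)=\begin{cases}
s&\text{if } i=k-1,\\
q_{i+r}&\text{if $i<k-1$ is last in its block},\\
p_{i+1}&\text{otherwise},
\end{cases}
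\qquad
\down(i)=\begin{cases}
p_i&\text{if } i=i^-,\\
q_{i-1}&\text{otherwise}.
\end{cases}
\]
The actions are listed below. On each side, the ranks of the slow actions increase with $i$.
\begin{center}
\begin{tabular}{llll}
\toprule
Source & Successor & Toll & Type\\
\midrule
$\alpha_i$ & $\up(i)$ & $0$ & slow\\
$\xi_i$ & $\up(i)$ & $2\theta\cdot2^i$ & fast\\
$\alpha_i$ and $\xi_i$ & $\down(i)$ & $0$ & fast\\
$p_i$ & $\alpha_i$ or $\xi_i$ & $0$ & fast\\
$p_i$ with $i=i^-$ & output of the other side & $\beta(i)$ & fast\\
$q_i$ & $\alpha_i$ or $\xi_i$ & $0$ & Min\\
\bottomrule
\end{tabular}
\end{center}

At stage $t$, call the trailer's levels $i\le j$ \emph{erased}, and all other levels of both sides \emph{regular}. Define $\nu_t$ as follows. At a regular level, the \emph{active} state is $\xi_i$ if the displayed bit is $1$, and $\alpha_i$ if it is $0$. The other of the two is \emph{passive}. The active state moves up, the passive state moves down, and $p_i$ moves to the active state. At an erased level, both $\alpha_i$ and $\xi_i$ move down. There $p_i$ crosses to the leader's output if $i=i^-$, and moves to $\alpha_i$ otherwise.

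\begin{lemma}[Switch count for folded counters]\label{lem:folded}
Every poorest-first run from $\nu_{2^{k+1}-1}$ makes at least $2^{k+1}-2$ slow switches.
\end{lemma}
\begin{proof}
\emph{Properness.} Within a block, list first $q_i$ and the passive state for the regular levels in decreasing order. Then list $p_i$ and the active state for these levels in increasing order. Each selected action or Min action at a regular level moves later in this list, to the next block or the sink, or to an erased level. From an erased level, play descends through erased levels and crosses to the leader, which it never leaves. Thus $\nu_t$ is proper.

\emph{Losses.} Put $\mu_i=\theta(t-1)+\beta(i)$, so that $\theta(t-1)<\mu_i<\theta t$. Evaluating backward from the sinks and using~\eqref{eq:stage} gives the following.
\begin{itemize}[nosep]
\item At an erased level, all four states have loss $\mu_i$.
\item At a regular level, $p_i$ and the active state have loss $O_i$.
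\item At a regular level, $q_i$ and the passive state have loss $\mu_j$ in the trailer's block containing $j$, and loss $O_{i^-}$ in every other block. In either case this loss lies in $[O_i,O_0]$.
\end{itemize}
Consequently, $\up(i)$ has loss $\mu_{i+1}$ at an erased level $i<j$, and loss $O_{i+1}$ at every other level. Both outputs have loss at least $\theta(t-1)$.

\emph{Prices.} At a regular level, the action from $p_i$ to the passive state and the down action of the active state have price at least $O_i$. A crossing action has price above $\theta(t-1)\ge O_i$. If $\xi_i$ is passive, its up action has price $O_{i+1}+2\theta\cdot2^i>O_0$. None of these actions improves.

At an erased level, every action of $p_i$ has price $\mu_i$. The up action of $\xi_i$ is overpriced, since its price exceeds $\mu_{i+1}$ for $i<j$ and equals $\theta t$ for $i=j$. Hence $\nu_t$ is settled.

On the trailer, the slow actions at levels $i<j$ do not improve, and the slow action $a$ at level $j$ does. Its source has loss $\mu_j$. The trailer's remaining slow actions have source loss at most $\mu_j$ and larger rank. The leader's have source loss at most $\theta(t-1)$. So poorest-first chooses $a$.

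\emph{The next stage.} For $t\ge3$, apply Lemma~\ref{lem:step} to $\nu_t$ and $\nu_{t-1}$, and put $j'=j(t-1)$. The new leader's bits below $j$ equal $1$ and use no slow actions. Thus $S'$ arises from $S$ by adding $a$ and removing the new trailer's slow actions at levels $i<j'$. The successor of each action in $S'$ has the same loss $O_{i+1}$ at both stages, which gives (a). Condition (b) was checked in the price computation.

Suppose a strategy violates (c), and let $i<j'$ be the largest level at which it selects a removed action. Then $\alpha_i$ and $\up(i)$ have equal losses at stage $t-1$, so $\beta(i+1)=\beta(i)$. Hence $\up(i)=p_{i+1}$, whose only successors are $\alpha_{i+1}$ and $\xi_{i+1}$. The up action of $\xi_{i+1}$ is overpriced. The up action of $\alpha_{i+1}$ is not selected either, by maximality if $i+1<j'$, and because it lies outside $S\cup\{a\}$ if $i+1=j'$. Both states therefore move to $q_i$. Min's action $q_i\to\alpha_i$ closes a cycle, contradicting properness. The run thus makes a slow switch at every stage.
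\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(iii)}

\begin{proof}
Let $G_r$ be the underlying graph of the gated game. It has $10r^2+2$ vertices, and Lemma~\ref{lem:folded} and Proposition~\ref{prop:transfer} give $D(G_r)\ge2^{r^2+1}-2$. It remains to bound $\lambda(G_r)$.

Ignore the crossing edges for now. Let the graph of a block with last level $l$ consist of its states, its gates, and $\up(l)$, and call $q_l$ and $\up(l)$ its \emph{terminals}. Each side consists of $r$ blocks glued in a row at terminals. With gates suppressed, a block has the layers
\[
\{q_l,\up(l)\},\ \{\alpha_l,\xi_l\},\ \{p_l,q_{l-1}\},\ \{\alpha_{l-1},\xi_{l-1}\},\ \ldots,\ \{\alpha_{l^-},\xi_{l^-}\},\ \{p_{l^-}\},
\]
and edges join only consecutive layers. A cycle uses at least four of these $4r+1$ vertices, so a block holds at most $r$ disjoint cycles. Each cycle also contains a whole layer other than the first, namely the two neighbors of one of its earliest vertices.

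Suppose the path $Q$ of a chain traverses a block from terminal to terminal, and the block holds two cycles $C,C'$ of the chain. They contain different layers, say $C$ the earlier one. That layer separates $C'$ from both terminals. So $Q$ meets $C$ both before and after it meets $C'$, although $Q\cap C$ is a subpath. This is impossible, and a traversed block holds at most one cycle. At most two blocks contain an edge of $Q$ without being traversed. A chain without crossing edges therefore has length at most $3r$.

Every crossing edge is incident with an output. Deleting the two outputs from a chain in $G_r$ destroys at most two of its cycles and divides the others among at most three chains without crossing edges. Hence $\lambda(G_r)\le9r+2$.
\end{proof}

\section{Upper bounds from path counting}\label{sec:upper}

Let $p(G)$ be the maximum, over vertices $v$, of the number of paths that start at $v$, including the trivial path.

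\subsection{From runs to paths}

\begin{lemma}[Run length and number of paths]\label{lem:lasso}
Every $N$-vertex graph satisfies $H(G)<2N^3p(G)$.
\end{lemma}
\begin{proof}
Group the strategies of an admissible run by the set of states that have been switched at least once. This gives at most $N+1$ consecutive groups. Within a group, the reward on a transition $u\to w$ played under a best response depends only on $(u,w)$. It is the least available reward if Min owns $u$, the largest if $u$ has been switched, and the initial one otherwise.

The value of a state is thus determined by a path from that state and the vertex at which play first repeats. It takes at most $Np(G)$ different values within a group. By~\eqref{eq:monotone}, a group has at most $N^2p(G)$ strategies.
\end{proof}

In $\Delta_t$, two vertices are joined by at most $2^t$ paths. Hence $p(\Delta_t)\le3t2^t$, which proves Theorem~\ref{thm:sharp}(i).

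\subsection{From ears to chains}

An \emph{ear} of a path $P$ is a path that has two distinct ends on $P$ and no edge or internal vertex on $P$.

\begin{lemma}[Disjoint ears]\label{lem:ears}
A path in a graph of chain number $\lambda$ has at most $8\lambda(2\lambda+1)$ pairwise vertex-disjoint ears.
\end{lemma}
\begin{proof}
Order the vertices along $P$, and associate with each ear $E_i$ the interval $[x_i,y_i]$ between its ends. For two ears $E_i,E_{i+1}$ whose intervals are nested or cross, let $C_i$ be the cycle formed by the two ears, the subpath of $P$ between $x_i$ and $x_{i+1}$, and the subpath between $y_i$ and $y_{i+1}$.

If $g$ ears are nested, so that $x_1<\cdots<x_g<y_g<\cdots<y_1$, then $P[x_1,x_g]$ and $C_1,C_3,\ldots$ form a chain of length $\lfloor g/2\rfloor$. Hence $g\le2\lambda+1$. Sorting the ears by nesting depth divides them into at most $2\lambda+1$ families without nested pairs. It suffices to show that such a family has size $s\le8\lambda$.

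In this family, $x_1<\cdots<x_s$ implies $y_1<\cdots<y_s$. Form groups greedily: take the first ungrouped ear $E_i$ together with all later ears that start before $y_i$. The ears in a group cross pairwise. The next group's first ear ends after all of them, and the group after that starts later still. Groups of the same parity therefore span disjoint subpaths of $P$. Keep the parity that holds at least $s/2$ ears.

Number the ears of a kept group so that $x_1<\cdots<x_g<y_1<\cdots<y_g$. If $g\le2$, take the cycle $E_1\cup P[x_1,y_1]$. If $g\ge3$, replace $P[x_g,y_g]$ by $E_g$, and take the $\lfloor(g-1)/2\rfloor$ cycles $C_1,C_3,\ldots$ formed from the first $g-1$ ears. Each of them meets the new path only in $P[x_i,x_{i+1}]$. Either way the group supplies at least $g/4$ cycles, and the path changes only within its span. All kept groups together give a chain of length at least $s/8$.
\end{proof}

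\subsection{From paths to ears}

Many paths from one vertex force two of them to disagree at many vertices, which both visit in the same order.

\begin{proposition}[Number of paths]\label{prop:paths}
Every graph with $N$ vertices and chain number $\lambda$ satisfies $p(G)\le N^{64\lambda^2+32\lambda+3}$.
\end{proposition}
\begin{proof}
Direct each path away from its first vertex. An \emph{extension} of a path $X$ is a path that has $X$ as an initial segment. Let $\mathcal S(X)$ be the set of sequences $(e_1,\ldots,e_l)$ of directed edges, with $l\ge0$, for which $X$ has extensions $P$ and $Q$ of the following kind. After $X$, the path $P$ traverses $e_1,\ldots,e_l$ in this order, and $Q$ traverses edges $f_1,\ldots,f_l$ in this order, where $f_i\ne e_i$ has the same tail as $e_i$.

\emph{There are at least as many sequences as maximal extensions.} If $X$ is maximal, $\mathcal S(X)$ contains the empty sequence. Otherwise let $u$ be its last vertex and $X_1,\ldots,X_d$ its one-edge extensions. Each $\mathcal S(X_i)$ is contained in $\mathcal S(X)$, and none of its sequences has an edge with tail $u$.

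Suppose a sequence belongs to exactly $c\ge2$ of the sets $\mathcal S(X_i)$. For each such $i$, prefixing the last edge of $X_i$ gives a further member of $\mathcal S(X)$: take $P$ from a witness for $X_i$, and $Q$ from a witness for another of the $c$ indices. These further members are all distinct. Hence $|\mathcal S(X)|\ge\sum_i|\mathcal S(X_i)|$, and the claim follows by induction.

\emph{Every sequence is short.} Let $P,Q$ witness a sequence with tails $v_1,\ldots,v_l$. For $i<l$, the subpaths $P[v_i,v_{i+1}]$ and $Q[v_i,v_{i+1}]$ have different first edges. Since $P$ contains only one path between these two vertices, $Q[v_i,v_{i+1}]$ has an edge outside $P$ and thus contains an ear of $P$. The ears obtained for odd $i$ are vertex-disjoint. Lemma~\ref{lem:ears} gives $l\le J:=32\lambda^2+16\lambda+1$.

There are at most $(N(N-1)+1)^J\le N^{2J}$ sequences of length at most $J$. Taking $X$ to be a single vertex bounds its maximal extensions by $N^{2J}$. Each has at most $N$ initial segments, so $p(G)\le N^{2J+1}$.
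\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Lemma~\ref{lem:lasso} and Proposition~\ref{prop:paths} give $H(G)<2N^{64\lambda^2+32\lambda+6}$. For $N\ge2$ this is at most $N^{(8\lambda+3)^2}$, and for $N=1$ it gives $H(G)\le1$.
\end{proof}

\section{Conclusion}

A minor-closed class carries exponential Dantzig runs exactly when it contains all triangle chains. When it does not, the pivot rule is irrelevant, because every admissible run is polynomial. On an individual graph, the logarithm of the worst-case switch count lies between order $\lambda$ and order $\lambda^2\log N$, and both the linear and the quadratic dependence occur.

Three questions are left open. The lower bounds here concern Dantzig only, and Howard's rule or modified simplex may be polynomial on larger minor-closed classes. The games also have large strongly connected components, and the obstructions for components of bounded size may be different. Finally, Theorem~\ref{thm:sharp} leaves room for an upper bound of the form $2^{O(\lambda^2)}N^{O(\lambda+1)}$.

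\end{document}
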